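# A Short Proof of the Representation of Piecewise Quadratic Functions by Neural Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Teichrib and Schulze Darup showed that a continuous piecewise quadratic (PWQ) function on a bounded polyhedral domain is a maximum of quadratic functions minus a maximum of affine functions. Each maximum has one term per region of a suitably refined partition. We give a short, self-contained proof based on one observation: after adding a large multiple of a convex lifting, the gap between the function and any of its local functions is nondecreasing along segments that start at an interior point of the corresponding region. If the given partition is convexly liftable, no refinement is needed, which removes one of the two assumptions of the original proof. Otherwise, we use the same refinement as the original proof, and an example shows that refining cannot always be avoided. Exact representations by maxout and rectified linear unit (relu) networks follow, provided the quadratic monomials are available as additional inputs.

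**INDEX TERMS** Convex lifting, exact representation, neural networks, piecewise quadratic functions, predictive control.

## I. INTRODUCTION

Knowing that a neural network (NN) can represent a class of functions exactly is a useful guide for choosing its topology. For continuous piecewise affine (PWA) functions, such results are well established. Each such function is a difference of two maxima of affine functions [3] and can be computed by maxout and relu NNs [4], [5], [6]. This covers the control law of model predictive control for linear systems with quadratic cost and polyhedral constraints. The associated optimal value function, however, is piecewise quadratic (PWQ) [7]. The PWA argument does not extend directly, since even a convex PWQ function need not be the maximum of its local functions.

Teichrib and Schulze Darup [1, Thm. 5] overcame this obstacle for bounded polyhedral domains. They add a convex PWA function that is steep enough to make the sum the maximum of its local functions. Their proof factorizes the difference of neighbouring local functions using [8], computes the coefficients of the factors, and sums the resulting products along chains of neighbouring regions. It relies on two assumptions on the partition: suitable chains must exist [1, Assumption 1], and the partition must be convexly liftable [1, Assumption 2]. Both are secured by refining the partition, the first through a separate combinatorial argument [1, Prop. 2] and the second through [2].

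Related representations exist in other settings. In [9, Prop. 11], a piecewise smooth function with convex regions is written as a minimum of its local functions plus distance-based penalties. In [10], continuous splines on all of $\mathbb R^n$ are written as max-min expressions of polynomials, in general of higher degree. In [11], continuous piecewise polynomials are represented by NNs whose activations are powers of relu. These representations differ in form from that of [1], for which we know of no other proof.

Our contribution is a proof of [1, Thm. 5] that replaces the factorization, the coefficient formulas, and the chains by a single slope estimate on a line segment. It invokes no result from the literature and does not need [1, Assumption 1]. Its ingredients have precedents. The idea of adding a steep convex lifting is from [1]. Obtaining a liftable partition by extending hyperplanes is from [2], and the same construction is familiar from decompositions of PWA functions (see [12]). Moving along a segment from a strictly feasible point is the device behind Robinson's error bound [13].

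Section II fixes the setting, and Section III proves the two lemmas we need. Section IV assembles them into the main theorem and derives the NNs. Section V contains two examples, and Section VI concludes.

### A. NOTATION

Superscripts in parentheses index regions and their local functions. Gradients are row vectors. We write $[a]_+:=\max\{a,0\}$.

## II. PRELIMINARIES AND BACKGROUND

Let $\Omega\subset\mathbb R^n$ be a bounded convex polyhedron. A *partition* of $\Omega$ consists of closed convex polyhedra $\mathcal R^{(1)},\dots,\mathcal R^{(s)}$ with union $\Omega$ and with non-empty, pairwise disjoint interiors. The regions need not meet face to face. As in [1], we consider continuous functions $\varphi:\Omega\to\mathbb R$ with

$$
\varphi(x)=\varphi^{(i)}(x)\quad\text{for all }x\in\mathcal R^{(i)}, \tag{1}
$$

where the local functions $\varphi^{(i)}$ are polynomials of degree at most two. We assume $s\ge2$, since there is nothing to prove for $s=1$.

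### A. REPRESENTATION OF PWQ FUNCTIONS

The goal is a continuous function $h$ that equals an affine function $h^{(i)}$ on each $\mathcal R^{(i)}$ and satisfies

$$
\varphi(x)=\max_{1\le i\le s}\{\varphi^{(i)}(x)+h^{(i)}(x)\}-\max_{1\le i\le s}\{h^{(i)}(x)\} \tag{2}
$$

for all $x\in\Omega$. If the partition is refined, each new region inherits the local function of the region containing it. Then $\varphi$ is unchanged, and $s$ denotes the new number of regions. This is also how [1, Thm. 5] applies to arbitrary partitions [1, Rem. 2].

### B. CONVEX LIFTINGS

*Definition 1:* A *convex lifting* of a partition is a function $g=\max_{1\le i\le s}g^{(i)}$, where the $g^{(i)}$ are pairwise distinct affine functions and $g=g^{(i)}$ on $\mathcal R^{(i)}$. A partition that has a convex lifting is *convexly liftable*.

This is the usual notion [2]. In [1], liftability is used in a form that compares only neighbouring regions. For readers comparing the hypotheses, the appendix checks that this form implies Definition 1.

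Given a convex lifting, choose points $y^{(j)}\in\mathcal R^{(j)}$ such that

$$
\delta:=\min_{k\ne j}\big(g^{(j)}-g^{(k)}\big)(y^{(j)})>0, \tag{3}
$$

where the minimum runs over all pairs of distinct indices. Any interior points will do. Indeed, $g^{(j)}-g^{(k)}$ is a nonzero affine function that is nonnegative on $\mathcal R^{(j)}$, so it is positive in the interior of $\mathcal R^{(j)}$. We further set

$$
M:=\max_{j,k}\ \max_{x,y,z\in\Omega}\big|\nabla\big(\varphi^{(k)}-\varphi^{(j)}\big)(z)\,(x-y)\big|, \tag{4}
$$

which is finite because $\Omega$ is compact.

## III. LIFTING OF PWQ FUNCTIONS

We first show that every sufficiently large multiple of a convex lifting is a suitable choice for $h$. We then show that a lifting exists after refinement.

### A. A SUFFICIENT CONDITION

*Lemma 1:* Let $\varphi$ be as in (1), let $g$ be a convex lifting of its partition, and let $\lambda\ge M/\delta$. Then

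$$
\varphi+\lambda g=\max_{1\le j\le s}\{\varphi^{(j)}+\lambda g^{(j)}\}\quad\text{on }\Omega. \tag{5}
$$

*Proof:* At each point, the left-hand side equals one of the terms on the right. It therefore suffices to show that it dominates every term. Fix $j$ and $x\in\Omega$, and define for $t\in[0,1]$

$$
z(t):=y^{(j)}+t\,(x-y^{(j)}),\qquad
u(t):=\big(\varphi+\lambda g-\varphi^{(j)}-\lambda g^{(j)}\big)(z(t)).
$$

By convexity, the non-empty sets among $I_k:=\{t\in[0,1]\mid z(t)\in\mathcal R^{(k)}\}$ are closed intervals that cover $[0,1]$. On $I_j$ we have $u=0$, and in particular $u(0)=0$. On a non-empty $I_k$ with $k\neq j$, we have

$$
u(t)=\big(\varphi^{(k)}-\varphi^{(j)}\big)(z(t))+\lambda\,\big(g^{(k)}-g^{(j)}\big)(z(t)).
$$

The first summand has derivative at least $-M$ by (4). The affine function $t\mapsto(g^{(k)}-g^{(j)})(z(t))$ is at most $-\delta$ at $t=0$ by (3), and it is nonnegative on $I_k\subseteq[0,1]$. Its slope is therefore at least $\delta$. Since $\lambda\delta-M\ge0$, the function $u$ is nondecreasing on each of the finitely many closed intervals $I_k$, and hence on $[0,1]$. Thus $u(1)\ge u(0)=0$, as required. ∎

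### B. EXISTENCE OF A LIFTING

The following fact is known [2, Thm. III.12]. We include a proof to keep the argument self-contained.

*Lemma 2:* Cutting $\Omega$ along all hyperplanes spanned by facets of the regions yields a convexly liftable refinement of the partition.

*Proof:* Let the hyperplanes be the zero sets of the affine functions $e_1,\dots,e_m$. The new regions are those sets

$$
\mathcal C_\sigma:=\{x\in\Omega\mid\sigma_le_l(x)\ge0\text{ for all }l\},\qquad\sigma\in\{-1,1\}^m,
$$

that have non-empty interior. They partition $\Omega$. Each lies in an original region, because no facet hyperplane meets its interior. On $\Omega$, we have

$$
g:=\sum_{l=1}^m|e_l|\ \ge\ \sum_{l=1}^m\sigma_le_l=:g^{(\sigma)},
$$

with equality exactly on $\mathcal C_\sigma$. Hence different regions have different affine functions $g^{(\sigma)}$, and $g$ is their maximum on $\Omega$. ∎

## IV. REPRESENTATION OF PWQ FUNCTIONS

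The two lemmas give the main result at once.

*Theorem 3:* Let $\varphi$ be a continuous PWQ function as in (1) on a bounded convex polyhedron $\Omega$.

1. If the partition is convexly liftable, then there is a continuous and convex PWA function $h$ on the same partition for which (2) holds on $\Omega$. One may take $h=\lambda g$ for any convex lifting $g$ and any $\lambda\ge M/\delta$.
2. For an arbitrary partition, the same conclusion holds on the refinement from Lemma 2.

*Proof:* Put $h^{(i)}:=\lambda g^{(i)}$. Subtracting $\lambda g=\max_i h^{(i)}$ from (5) gives (2). For the second claim, apply the first to the refinement from Lemma 2. ∎

The first claim is [1, Thm. 5] without [1, Assumption 1]. The second is its extension to arbitrary partitions, with the refinement used in [1, Rem. 2].

*Remark 1:* The degree of the local functions played no role. The proof applies unchanged whenever they are continuously differentiable on $\mathbb R^n$, for example polynomials of any degree. Boundedness of $\Omega$ cannot be dropped, however. For $\varphi(x)=[x]_+^2$ on $\mathbb R$, the right-hand side of (2) grows quadratically as $x\to-\infty$, for every finite refinement and every choice of the $h^{(i)}$.

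*Remark 2:* The inequality $\varphi^{(j)}-\varphi\le\lambda(g-g^{(j)})$ behind (5) says that $g-g^{(j)}$ is an exact penalty for leaving $\mathcal R^{(j)}$. It can also be derived from the Lipschitz continuity of $\varphi$ and the error bounds of Robinson [13] or Hoffman [14]. The proof of Lemma 1 performs both steps in one estimate.

### A. REPRESENTATION BY NEURAL NETWORKS

We now recover the NNs of [1, Thms. 6–8], using standard constructions from [4], [5], [6]. As in [1], the input $\xi=\xi(x)\in\mathbb R^d$ lists the $d=(n^2+3n)/2$ monomials in $x$ of degree one and two. A maxout neuron returns the maximum of several affine functions of the preceding layer, called channels. A relu neuron applies $[\,\cdot\,]_+$ to one such function. The output layer is affine.

*Corollary 4:* Let $\varphi$ be as in (1), and let $s$ count the regions of its partition if that is convexly liftable, and of the refinement from Lemma 2 otherwise. Then $\varphi$ is represented exactly on $\Omega$ by each of the following NNs with input $\xi$:

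1. a maxout NN with one hidden layer of two neurons, each with $s$ channels;
2. a relu NN with $\lceil\log_2s\rceil$ hidden layers of width at most $3\cdot2^{\lceil\log_2s\rceil}$;
3. a relu NN with $s-1$ hidden layers of width $d+2$.

*Proof:* By Theorem 3, $\varphi=\max_iA_i-\max_iB_i$ with $s$ terms in each maximum, all affine in $\xi$. This is the first NN.

For the second, repeat terms until each maximum has $2^{\lceil\log_2s\rceil}$ of them. Then halve the number of terms in every layer using $\max\{a,b\}=[a-b]_++[b]_+-[-b]_+$.

For the third, let $r_i:=\max\{A_1,\dots,A_i\}-A_i$, so that

$$
r_1=0,\qquad r_{i+1}=[\,r_i+A_i-A_{i+1}\,]_+,
$$

and define $r_i'$ from the $B_i$ in the same way. Choose a constant vector $c$ with $\xi+c\ge0$ on $\Omega$. Layer $i\in\{1,\dots,s-1\}$ stores $\xi+c$, $r_{i+1}$, and $r'_{i+1}$, and the output is $r_s+A_s-r_s'-B_s$. ∎

Relu layers can copy nonnegative values, so the third NN can be padded to the $2s$ layers of width $d+3$ stated in [1, Thm. 8].

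## V. EXAMPLES

Both examples use $\Omega=[-1,1]^2$ and can be checked by hand.

### A. A PARTITION THAT NEEDS NO REFINEMENT

Consider the four regions induced by the lifting

$$
g(x)=\max\{x_2,\ x_1,\ -x_1,\ -x_2/2\},
$$

numbered in this order. Within $\Omega$, the region $\mathcal R^{(1)}$ is given by $x_2\ge|x_1|$ and the region $\mathcal R^{(4)}$ by $x_2\le-2|x_1|$. Assumption 1 of [1] requires a chain of neighbouring regions from $\mathcal R^{(4)}$ to $\mathcal R^{(1)}$ such that $\mathcal R^{(1)}$ lies on one side of every line crossed. Each chain first crosses one of the lines $x_2=\pm2x_1$, and both cut the interior of $\mathcal R^{(1)}$. The assumption thus fails, and the refinement of [1, Rem. 2] has eight regions. By Theorem 3, four terms suffice for every continuous PWQ function on this partition.

For instance, let $\varphi=x_1^2-x_2^2$ on $\mathcal R^{(1)}$ and $\varphi=0$ elsewhere. The points $(0,1)$, $(1,0)$, $(-1,0)$, $(0,-1)$ give $\delta=1/2$, and we have $M=8$. With $\lambda=16$, we obtain

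$$
\varphi(x)=\max\{x_1^2-x_2^2+16x_2,\ 16x_1,\ -16x_1,\ -8x_2\}-16\,g(x).
$$

The bound $M/\delta$ is sufficient but not sharp. Here, any $\lambda\ge2$ works.

### B. A PARTITION THAT MUST BE REFINED

Let $\mathcal R^{(1)}=[-1,1]\times[-1,0]$, $\mathcal R^{(2)}=[0,1]^2$, and $\mathcal R^{(3)}=[-1,0]\times[0,1]$. The function $\varphi(x)=-|x_1|\,[x_2]_+$ has the local functions $0$, $-x_1x_2$, and $x_1x_2$.

Let $h$ be any continuous PWA function on these regions. Continuity along $x_2=0$ makes $h^{(2)}-h^{(1)}$ and $h^{(3)}-h^{(1)}$ multiples of $x_2$. Continuity at $(0,1)$ then forces $h^{(2)}=h^{(3)}$. Since $\varphi^{(1)}=0$ and $\max\{\varphi^{(2)},\varphi^{(3)}\}\ge0$, the right-hand side of (2) is nonnegative. But $\varphi(1,1)=-1$, so (2) fails. The refinement in the second claim of Theorem 3 therefore cannot be omitted.

Lemma 2 produces the four quadrants, which have the lifting $g=|x_1|+|x_2|$. The corners of $\Omega$ give $\delta=2$, and we have $M=8$. With $\lambda=4$, we obtain

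$$
\varphi(x)=\max\{4x_1+4x_2-x_1x_2,\ -4x_1+4x_2+x_1x_2,\ 4x_1-4x_2,\ -4x_1-4x_2\}-4\,g(x).
$$

## VI. CONCLUSION AND SUMMARY

We reproved the representation (2) of continuous PWQ functions on bounded polyhedral domains by comparing two slopes along a line segment (Lemma 1). The argument needs only a convex lifting, which exists once the facet hyperplanes have been extended (Lemma 2). It provides an explicit scaling factor and leaves every convexly liftable partition unrefined. The maxout and relu representations of [1], with quadratic monomials as additional inputs, follow directly.

## APPENDIX

This appendix only reconciles two formulations of liftability and is not used in the proofs above. Call two regions *neighbours* if their intersection has dimension $n-1$. Assumption 2 of [1] provides a continuous convex function $g$ on $\Omega$ that equals an affine function $g^{(i)}$ on each $\mathcal R^{(i)}$, with $g^{(p)}\ne g^{(r)}$ for neighbours [1, Eq. (34)]. We verify that $g$ satisfies Definition 1.

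A convex function dominates every affine function with which it agrees on an open set, so $g=\max_ig^{(i)}$ on $\Omega$. Suppose that $g^{(i)}=g^{(j)}$ for some $i\ne j$. Choose interior points $a$ of $\mathcal R^{(i)}$ and $b$ of $\mathcal R^{(j)}$ such that the segment $[a,b]$ avoids all intersections of two regions that have dimension at most $n-2$. This is possible because, for fixed $a$, the excluded points $b$ lie in finitely many hyperplanes.

The convex function $g-g^{(i)}\ge0$ vanishes at $a$ and $b$, and hence on $[a,b]$. Where the segment leaves $\mathcal R^{(i)}$, it enters a neighbour $\mathcal R^{(r)}$. Thus $g^{(i)}-g^{(r)}$ vanishes on a subsegment of positive length, and therefore at $a$. But this affine function is nonzero and nonnegative on $\mathcal R^{(i)}$, so it is positive at the interior point $a$. This is a contradiction. ∎
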